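# Optimal Nonlinear Classification under Performative Shift: Hidden Convexity, a Complexity Dichotomy and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the unfavored class reacts to a linear classifier $\theta$ by a shift $\Pi\theta$, with $\Pi$ positive definite, the performative risk is known to be convex. This shift is a best response under a quadratic cost, so the model also makes sense for nonlinear classifiers. We solve it over the class of *all* classifiers. The risk is discontinuous in the classifier, but it is convex in the utility that the classifier leaves to the agents, however strong the performative effect. A globally optimal classifier for a sample can therefore be computed in time polynomial in the sample size and the dimension. The quadratic cost is exceptional: for every other smooth, strictly convex, superlinear, semialgebraic cost of the distance travelled, the problem is NP-hard once the effect is strong enough. For the cost $\|x-y\|^p$, it is tractable exactly when $p\le1$ or $p=2$, unless P = NP. Finally, a slightly shrunk empirical optimum approaches the best achievable performative risk for every distribution on a ball. Its rate in dimension $d\ge5$ is $n^{-1/d}$, which we prove is minimax optimal.

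## 1 Introduction

A published scoring rule changes the population that it scores. Applicants who expect a rejection adjust their features, and the adjustment depends on the rule. Performative prediction (Perdomo et al., 2020) accounts for this by evaluating each model on the distribution that it induces. The resulting objective is the *performative risk*.

Much of the literature studies stable points, which are fixed points of retraining. These are PPAD-hard to find under strong effects (Anagnostides et al., 2026), although stable mixtures can be found efficiently (Farina and Perdomo, 2026). Stability does not imply a small risk, however. Guarantees for the minimizer of the risk typically require weak effects or special structure (Miller et al., 2021), or a search whose cost can be exponential in the number of parameters (Jagadeesan et al., 2022).

Cyffers, Pydi, Atif and Cappé (2024) identified a classification model in which the strength of the effect does not matter. The favored class stays in place, and the other class is translated by $\Pi\theta$ in response to the linear classifier $\theta$. They proved that the risk is convex when $\Pi\succeq0$ and that the shift regularizes the optimum, and they asked about nonlinear extensions. Also for linear classifiers, Dong et al. (2018) obtained convexity when the unfavored agents pay a power of a norm to move.

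Less is known beyond linear classifiers. For binary rules, Hardt et al. (2016) give an efficient algorithm under separable costs, and prove NP-hardness when an arbitrary metric is part of the input. For costs obeying the triangle inequality, Braverman and Garg (2020) show that some most efficient randomized rule makes nobody move. Neither positive result covers quadratic costs. Recent work studies the expressivity and learnability of nonlinear classes (Trachtenberg and Rosenfeld, 2025; Filmus et al., 2026), or trains them by local gradient methods (Geary et al., 2026). To our knowledge, no efficient method was known to reach the global optimum.

We keep the population of Cyffers et al. and remove the restriction on the classifier. There are three contributions.

**(i) The optimal classifier is computable.** Minimizing the empirical performative risk over all classifiers is a convex program with at most $n(d+1)$ variables (Theorems 1 and 2). The change of variable comes from the screening theory of Rochet and Choné (1998). We show that it makes the losses of both classes convex at once.

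**(ii) A complexity dichotomy.** In a broad class of superlinear radial costs, every non-quadratic cost gives an NP-hard problem (Theorem 3). Figalli, Kim and McCann (2011) characterized when screening is convex in the agents' utility. Our result rules out every efficient algorithm, whatever parameterization it uses.

**(iii) Distribution-free learning at the minimax rate.** A polynomial-time learner competes with all classifiers, assuming only bounded features. Its excess risk is $O(n^{-1/d})$ for $d\ge5$, and no learner does better (Theorem 5). The rate is unchanged if $\Pi$ has to be estimated from $d+1$ deployments.

## 2 Push-forward Model for Nonlinear Classifiers

Let $P$ be the law of the unmodified features and label $(U,Y)\in\mathbb R^d\times\{0,1\}$. Write $\rho=P(Y=1)$, and let $U_b$ have the law of $U$ given $Y=b$.

Moving from $x$ to $y$ costs $c(x,y)$. This is a continuous nonnegative function of $y-x$ that vanishes at $0$ and tends to infinity at infinity. A *classifier* is an upper semicontinuous function $f:\mathbb R^d\to\mathbb R$ such that $f(y)-c(x,y)\to-\infty$ as $\|y\|\to\infty$, for each $x$. These conditions ensure that best responses exist. Let $\mathcal F_M$ be the set of classifiers with values in $[-M,M]$.

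**Assumption 1.** The labels, and the features of class 1, do not react to the classifier.

**Assumption 2.** An agent of class 0 at $x$ moves to a maximizer of $f(y)-c(x,y)$, choosing a cheapest one in case of ties.

**Assumption 3.** The loss $\Phi:\mathbb R\to[0,\infty)$ is convex, nonincreasing and $L$-Lipschitz.

The law of $U_0$ is thus pushed forward by the response map. If $y$ is the response of $x$, the agent's *utility* and *score* are
$$u_f(x)=\max_{y'}\{f(y')-c(x,y')\},\qquad s_f(x)=f(y)=u_f(x)+c(x,y).$$
Both are Borel, since $u_f$ is lower semicontinuous and $\{s_f\le a\}=\{u_{\min(f,a)}=u_f\}$. The performative risk and its optimal value are
$$\operatorname{PR}_P(f)=\rho\,\mathbb E\,\Phi(f(U_1))+(1-\rho)\,\mathbb E\,\Phi(-s_f(U_0)),\qquad \operatorname{PR}^*_P=\inf_{f\in\mathcal F_M}\operatorname{PR}_P(f).$$

**Example 1 (Linear Shift).** For a symmetric positive definite $\Pi$, write $\|v\|_\Pi^2=v^T\Pi v$. The *quadratic cost* is
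$$c(x,y)=\tfrac12\|y-x\|^2_{\Pi^{-1}}.$$
The response to $f(y)=\theta^Ty$ is $x+\Pi\theta$, and $\operatorname{PR}_P(f)$ is exactly the risk studied by Cyffers et al. For a nonlinear $f$, the response map can be nonlinear, discontinuous and non-invertible. The substitution $x\mapsto\Pi^{-1/2}x$ reduces to $\Pi=I$, which we use in proofs.

**Lemma 1 (Clipping and Shrinking).** *The following hold for any cost.*

*(a) For $a\in\mathbb R$, $s_{\min(f,a)}\le\min(s_f,a)$ and $s_{\max(f,a)}\le\max(s_f,a)$.*

*(b) If $f\in\mathcal F_M$, $\eta\in(0,1)$, and $y'$ is any best response of $x$ to $(1-\eta)f$, then*
$$f(y')\le\frac{u_f(x)-u_{(1-\eta)f}(x)}{\eta}\le s_f(x).\tag{1}$$

*Proof.* Let $y$ be the response of $x$ to $f$.

(a) If $f(y)\le a$, then $y$ remains optimal against $\min(f,a)$. Otherwise the new score is at most $a<f(y)$. Against $\max(f,a)$, the point $y$ remains optimal if $u_f(x)\ge a$. Otherwise staying at $x$ is optimal and has score $a$.

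(b) Use $y'$ as a candidate in the maximum defining $u_f(x)$, and $y$ as a candidate in the one defining $u_{(1-\eta)f}(x)$. ∎

**Remark 1 (Bounded Scores and Ties).** By (a), clipping a classifier to $[-M,M]$ raises its risk by at most $\Phi(M)$. For the hinge loss $\Phi(v)=(1-v)_+$ we take $M=1$, so $\operatorname{PR}^*_P$ is the infimum over all classifiers. For $f\in\mathcal F_1$, the hinge risk is twice the error probability of the rule that accepts with probability $(1+f)/2$. By (b), letting $\eta\to0$, the value $\operatorname{PR}^*_P$ does not depend on how ties are broken.

## 3 Convexity of Performative Risk over All Classifiers

The risk is badly behaved as a function of $f$.

**Example 2 (Discontinuity).** Take $d=1$, $\Pi=1$ and $U_0=0$. Let $f$ equal $a\ge0$ at the point $1$ and vanish elsewhere. Then $s_f(0)=0$ for $a\le1/2$, while $s_f(0)=a$ for $a>1/2$.

The remedy is to interpolate utilities. Up to sign, this is the proximal average of convex analysis (Bauschke et al., 2008), applied here to nonconvex functions.

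**Theorem 1 (Hidden Convexity).** *Let the cost be quadratic. For classifiers $f,g$ and $t\in[0,1]$, set*
$$u_t=(1-t)u_f+tu_g,\qquad f_t(y)=\inf_x\{u_t(x)+c(x,y)\}.$$
*Then $f_t$ is a classifier with utility $u_t$, and it lies in $\mathcal F_M$ if $f$ and $g$ do. Pointwise,*
$$f_t\ge(1-t)f+tg,\qquad s_{f_t}\le(1-t)s_f+ts_g.$$
*Consequently, $\operatorname{PR}_P(f_t)\le(1-t)\operatorname{PR}_P(f)+t\operatorname{PR}_P(g)$ for every $P$ and every $\Pi\succ0$.*

*Proof.* Take $\Pi=I$. The inequality $u_f(x)+c(x,y)\ge f(y)$, its analogue for $g$, and the choice $x=y$ give
$$(1-t)f+tg\le f_t\le u_t.$$
In particular, the bounds $\pm M$ are preserved.

The function $f_t$ is an infimum of continuous functions, hence upper semicontinuous. The function $u_t+\frac12\|\cdot\|^2$ is finite and convex, so $u_t$ is locally bounded. With $x'=x+(y-x)/\|y-x\|$ we get
$$f_t(y)-c(x,y)\le u_t(x')+\tfrac12-\|y-x\|\to-\infty.$$
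So $f_t$ is a classifier.

Fix $x$, and let $x+p$ be its response to $f$. Any agent $x'$ could move to the same point, so
$$u_f(x')\ge u_f(x)+p^T(x'-x)-\tfrac12\|x'-x\|^2.\tag{2}$$
The same holds for $g$, with response $x+q$. Put $y_t=x+(1-t)p+tq$. Averaging the two inequalities gives
$$u_t(x')+c(x',y_t)\ge u_t(x)+c(x,y_t)\quad\text{for all }x'.$$
Hence $f_t(y_t)=u_t(x)+c(x,y_t)$. Since $f_t-c(x,\cdot)\le u_t(x)$ everywhere, $y_t$ is a best response and $u_{f_t}(x)=u_t(x)$. Convexity of $c(x,\cdot)$ gives the bound on $s_{f_t}$, and Assumption 3 gives the bound on the risk. ∎

The utilities therefore form a convex set, on which the smallest risk compatible with a given utility is a convex function.

Call $f$ *regular* if $f-c(0,\cdot)$ is concave. Each $f_t$ is regular, because $c(x,\cdot)-c(0,\cdot)$ is affine. Taking $g=f$ shows that $\operatorname{PR}^*_P$ is also the infimum over regular classifiers in $\mathcal F_M$.

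Now let $P_n$ be the empirical law of $n$ points, with class 0 points $x_i$ and class 1 points $z_k$.

**Lemma 2 (Finite Reduction).** *For any cost, $\operatorname{PR}^*_{P_n}$ is the value of*
$$\begin{aligned}\min\ \ &\frac1n\Big[\sum_k\Phi(v_k)+\sum_i\Phi\big(-u_i-c(x_i,y_i)\big)\Big]\quad\text{over }u_i,v_k\in[-M,M],\ y_i\in\mathbb R^d,\\ \text{s.t.}\ \ &v_k\le u_i+c(x_i,z_k),\qquad u_i+c(x_i,y_i)\le u_j+c(x_j,y_i)\qquad\text{for all }i,j,k.\end{aligned}\tag{3}$$
*For each feasible point, the classifier*
$$\hat f(y)=\min\Big\{M,\ \min_i\,[u_i+c(x_i,y)]\Big\}\tag{4}$$
*lies in $\mathcal F_M$ and has empirical risk at most the objective value.*

*Proof.* Given $f\in\mathcal F_M$, take $u_i=u_f(x_i)$, $v_k=f(z_k)$, and let $y_i$ be the response of $x_i$. This point is feasible, with objective $\operatorname{PR}_{P_n}(f)$.

Conversely, a feasible point gives $\hat f(z_k)\ge v_k$ and $\hat f-c(x_i,\cdot)\le u_i$. If $u_i+c(x_i,y_i)\le M$, then $\hat f(y_i)=u_i+c(x_i,y_i)$, so $y_i$ is a best response. Otherwise $s_{\hat f}(x_i)\le M<u_i+c(x_i,y_i)$. In both cases $s_{\hat f}(x_i)\le u_i+c(x_i,y_i)$. ∎

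In computational statements, the inputs are rational, the dimension is part of the input, and $\Phi$ can be evaluated to any precision in polynomial time.

**Theorem 2 (Polynomial-Time Global Optimization).** *For the quadratic cost, $\operatorname{PR}^*_{P_n}$ is the value of the convex program*
$$\begin{aligned}\min\ \ &\frac1n\Big[\sum_k\Phi(v_k)+\sum_i\Phi\big(-u_i-\tfrac12\|\theta_i\|_\Pi^2\big)\Big]\quad\text{over }u_i,v_k\in[-M,M],\ \theta_i\in\mathbb R^d,\\ \text{s.t.}\ \ &v_k\le u_i+c(x_i,z_k),\qquad u_j\ge u_i+\theta_i^T(x_j-x_i)-c(x_i,x_j)\qquad\text{for all }i,j,k.\end{aligned}\tag{5}$$
*The value up to $\epsilon$, and a regular $\epsilon$-optimal classifier of the form (4), can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Substitute $y_i=x_i+\Pi\theta_i$ in (3). The constraints become linear, and the objective is convex by Assumption 3. A best response costs at most $2M$, so the $\theta_i$ may be confined to a box of polynomial bit size. The ellipsoid method minimizes a Lipschitz convex function over a rational polytope in the stated time (Grötschel et al., 1988). Finally, $\hat f-c(0,\cdot)$ is a minimum of concave functions. ∎

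In (5), every agent undergoes a shift $\Pi\theta_i$ with its own slope $\theta_i$. The constraints ensure that a single classifier induces all these shifts. Similar programs in values and slopes are used to discretize screening problems (Ekeland and Moreno-Bromberg, 2010).

## 4 Hardness under Other Costs

For linear classifiers, every cost $\|x-y\|^p$ with $p>1$ gives a convex risk (Dong et al., 2018). In the limiting case of a hard budget, the optimal risk over all classifiers is an optimal transport value (Pydi and Jog, 2020). One might therefore expect Theorem 2 to extend to other costs through a different change of variable. Unless P = NP, it does not.

**Assumption 4.** The cost is $c(x,y)=h(\|x-y\|)/\gamma$, where $\gamma>0$ is the strength of the effect and:

- $h$ is continuous on $[0,\infty)$, with $h(0)=0$;
- on $(0,\infty)$, $h$ is $C^3$ with $h'>0$ and $h''>0$, and $h'(r)\to\infty$ as $r\to\infty$;
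- the graph of $h$ is semialgebraic over $\mathbb Q$, meaning that it is a Boolean combination of polynomial inequalities with rational coefficients.

Examples are $r^p$ for rational $p>1$, $r+r^2$, and $r^2+\lambda r^4$ for any rational $\lambda>0$.

**Theorem 3 (Only the Quadratic Cost Is Tractable).** *Fix $h$ as in Assumption 4, not a multiple of $r^2$, and take the hinge loss. For every sufficiently large rational $\gamma$, there is a constant $k$ such that approximating $\operatorname{PR}^*_{P_n}$ within $n^{-k}$ is NP-hard.*

The proof is in Appendix A.1. It starts from three agents on a line. For any non-quadratic cost, we can arrange that the optimal classifier sends the middle agent *off* the line, so that its destination does not attract its two neighbors. By symmetry, all directions off the line are equally good. Splitting one neighbor into a small cluster turns the choice of direction into a hard problem.

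**Corollary 1 (Power Costs).** *Fix rational $p,\gamma>0$, the cost $\|x-y\|^p/\gamma$ and the hinge loss. Unless P = NP, the value $\operatorname{PR}^*_{P_n}$ can be approximated within $\epsilon$ in time polynomial in the input size and $1/\epsilon$ if and only if $p\le1$ or $p=2$.*

*Proof.* The case $p=2$ is Theorem 2. For other $p>1$, shrinking the data by a suitable rational factor amounts to making $\gamma$ as large as we wish, so Theorem 3 applies.

For $p\le1$ we use the argument of Braverman and Garg (2020). The cost satisfies the triangle inequality, so replacing each $y_i$ by $x_i$ in (3) preserves feasibility and does not increase the objective. What remains is a linear program. Rounding its costs down with relative error $\epsilon$ changes its value by at most $\epsilon$, as one sees by multiplying a solution by $1-\epsilon$. ∎

Assumption 1 cannot be dropped either (proof in Appendix A.2).

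**Proposition 1 (Both Classes Respond).** *Take the hinge loss and the quadratic cost with $\Pi=I$. If class 1 also best responds, then approximating the infimum of the empirical risk over $\mathcal F_1$ within $n^{-k}$ is NP-hard, for some constant $k$.*

## 5 Connection with Regularization and Learnability

Without performative effects, the class of all classifiers is not learnable. Strategic behavior is known to change this for special reporting structures (Hardt et al., 2016; Zhang and Conitzer, 2021). We show that the quadratic cost does so in every dimension, which is a nonparametric counterpart of the regularization found by Cyffers et al.

In this section the cost is quadratic, and the features lie in $B=\{x:\|x\|_{\Pi^{-1}}\le R\}$.

**Definition 1 (Convex Discrepancy).** Let $\mathcal C$ be the set of convex functions $B\to[-1,1]$ that are 1-Lipschitz for $\|\cdot\|_{\Pi^{-1}}$. For laws $P,Q$ on $B\times\{0,1\}$, define
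$$\Delta(P,Q)=\sum_{b\in\{0,1\}}\sup_{\psi\in\mathcal C}\Big|\mathbb E_P[\psi(U)\mathbf 1_{Y=b}]-\mathbb E_Q[\psi(U)\mathbf 1_{Y=b}]\Big|.$$

Scores are discontinuous, so $\Delta$ does not control them directly. We use (1) to bound them by differences of convex functions. Shrinking the classifier plays the role of the price discount attributed to Nisan in mechanism design (see Balcan et al., 2005).

**Theorem 4 (Shrinkage Bound).** *There is $C=C(R,M,L)$ such that, for all laws $P,Q$ on $B\times\{0,1\}$, all regular $f\in\mathcal F_M$ and all $\eta\in(0,1)$,*
$$\operatorname{PR}_P\big((1-\eta)f\big)\le\operatorname{PR}_Q(f)+C\Big(\eta+\frac{\Delta(P,Q)}\eta\Big).\tag{6}$$
*In particular, $|\operatorname{PR}^*_P-\operatorname{PR}^*_Q|\le C(\eta+\Delta(P,Q)/\eta)$.*

The proof is in Appendix A.3. The resulting learner solves (5) to accuracy $1/n$, forms $\hat f$ by (4), and deploys $(1-\eta_n)\hat f$, where
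$$\eta_n=\begin{cases}n^{-1/4}&d\le3,\\ n^{-1/4}\sqrt{\log n}&d=4,\\ n^{-1/d}&d\ge5.\end{cases}$$
Against this classifier, each agent maximizes a strictly concave function, so ties never occur.

**Theorem 5 (Minimax Rate).** *Suppose that the learner receives $n\ge2$ independent samples from $P$.*

*(a) There is $C=C(d,R,M,L)$ such that, for every $P$ on $B\times\{0,1\}$,*
$$\mathbb E\operatorname{PR}_P\big((1-\eta_n)\hat f\big)-\operatorname{PR}^*_P\le C\eta_n.$$

*(b) For the hinge loss, $d\ge5$ and $R\ge3$, there is $c_d>0$ such that every learner $\tilde f$, efficient or not, satisfies*
$$\sup_P\big\{\mathbb E\operatorname{PR}_P(\tilde f)-\operatorname{PR}^*_P\big\}\ge c_d\,n^{-1/d}.$$

The proof is in Appendices A.4 and A.5. The matrix $\Pi$ enters the bound only through $R$, so the same guarantee holds for every stronger effect $\Pi'\succeq\Pi$.

**Corollary 2 (Unknown $\Pi$).** *Suppose that $\Pi$ is unknown, but that the learner also observes $n$ class 0 responses to each of the linear classifiers $\theta=0,e_1,\dots,e_d$. Then a plug-in learner achieves the rate of Theorem 5(a), with a constant that also depends on $\Pi$.*

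The proof is in Appendix A.4.

## 6 Conclusion

In the population behind the linear shift model, the best of all classifiers can be computed in polynomial time and learned from any distribution on a ball. Tractability depends on the form of the cost: it holds for quadratic costs of any strength, and it fails for every other cost in Assumption 4 once the effect is strong.

Some questions remain open. We have not determined the exact minimax rate for $d\le4$. The hardness results concern growing dimension and inverse-polynomial accuracy, so they leave room for coarser approximations. We have also assumed that all agents of class 0 share one cost.

## A Supplementary Material

In A.1, A.2 and A.5 the loss is the hinge, and we add 1 to all scores and utilities. A classifier $g$ then takes values in $[0,2]$. A class 1 point $z$ has loss $2-g(z)$, and a class 0 point $x$ has loss $s_g(x)$.

### A.1 Proof of Theorem 3

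**Step 1: a curvature inequality.** We claim that there are $0<t<r$ such that, with $\omega=h'(t)/h'(r)\in(0,1)$,
$$F_t(r):=h''(r)\,\omega^2+\frac{h'(r)}r(1-\omega^2)>h''(t).\tag{7}$$
Suppose not. Since $F_t(t)=h''(t)$, for every $t>0$ we have
$$0\ge F_t'(t)=h'''(t)+\frac{2h''(t)}t-\frac{2h''(t)^2}{h'(t)}.$$
The function $q(t)=t/h'(t)$ satisfies $q''(t)=-tF_t'(t)/h'(t)^2\ge0$, so $q'$ is nondecreasing. Also $q'(t)<1/h'(t)$, which tends to $0$ at infinity. Hence $q'\le0$.

So $h'(t)/t$ is nondecreasing and has a finite limit $\nu$ at $0$. In particular $h'(0^+)=0$, and the mean value theorem gives $t_i\to0$ with $h''(t_i)\to\nu$. Passing to the limit in $F_{t_i}(r)\le h''(t_i)$ gives $h'(r)/r\le\nu$ for every $r$. Thus $h'(r)=\nu r$, contrary to the hypothesis.

**Step 2: three agents on a line.** Work in the half-plane $\mathbb H=\mathbb R\times[0,\infty)$, whose boundary we call the axis. Set
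$$x_1=(-\alpha,0),\quad x_2=(0,0),\quad x_3=(\alpha,0),\quad z=\big(r\omega,\ r\sqrt{1-\omega^2}\big).$$
For $\epsilon\ge0$, consider the following pair of inequalities in $y$:
$$c(x_j,y)-c(x_2,y)\ge c(x_j,z)-c(x_2,z)-\epsilon,\qquad j=1,3.\tag{8}$$
We claim that for $\epsilon=0$ and all small $\alpha>0$, no point of the axis satisfies (8).

Let $H(\tau)=h(|\tau|)$ and $K(\tau)=h(\|z-(\tau,0)\|)$. Then $K'(0)=-h'(t)$ and $K''(0)=F_t(r)$. If the claim fails, then along a sequence $\alpha\to0$ there are numbers $\tau_\alpha$ with
$$H(\tau_\alpha\pm\alpha)-H(\tau_\alpha)\ge K(\mp\alpha)-K(0).$$
The forward difference quotient of $H$ at $\tau_\alpha$ is then at least $h'(t)-o(1)$, and the backward one is at most $h'(t)+o(1)$. Strict convexity of $H$ forces $\tau_\alpha\to t$. Adding the two inequalities and dividing by $\alpha^2$ gives $h''(t)\ge K''(0)$ in the limit. This contradicts (7).

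Fix such a rational $\alpha<r\omega$, and any rational $\gamma$ large enough that
$$2>c(x_1,z)>c(x_2,z)>c(x_3,z).\tag{9}$$
By compactness, there is $\epsilon>0$ with the following property.

> $(\ast)$ No point $y$ of the axis with $c(x_2,y)\le2$ satisfies (8).

Both (9) and $(\ast)$ survive small perturbations of $z$. We may therefore take $z=(\zeta_1,\zeta_2)$ rational, with $\zeta_2>0$.

**Step 3: a program of fixed size.** For $\delta\ge0$, $\kappa\in[0,1]$ and $(\tau,\xi)\in\mathbb H$, put
$$C_{\delta,\kappa}(\tau,\xi)=\frac1\gamma\,h\Big(\sqrt{(\tau+\alpha)^2+\xi^2+\delta^2-2\delta\kappa\xi}\Big).$$
Note that $C_{0,\kappa}=c(x_1,\cdot)$. Fix positive integers $N_1,N_2$ with
$$2/N_1+(2+2N_1)/N_2\le\epsilon.$$

The program $\mathcal P(\delta,\kappa)$ has variables $v\in[0,2]$, $u_2,u_3\ge0$ and $y_2,y_3\in\mathbb H$. Writing $s_j=u_j+c(x_j,y_j)$, it minimizes
$$N_2(2-v)+s_2+N_1s_3$$
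subject to, for $i,j\in\{2,3\}$,
$$v\le C_{\delta,1}(z),\quad v\le u_j+c(x_j,z),\quad s_j\le2,\quad s_j\le u_i+c(x_i,y_j),\quad s_j\le C_{\delta,\kappa}(y_j).$$
The point $v=u_j=0$, $y_j=x_j$ is always feasible. All the feasible sets are closed subsets of one compact set.

*For $\delta=0$, every minimizer has $y_2$ off the axis.* Put $v^*=c(x_1,z)$ and $u_j^*=v^*-c(x_j,z)>0$. Let $\sigma$ be the minimum of $u_3^*+c(x_3,y)$ over the points $y\in\mathbb H$ satisfying $u_3^*+c(x_3,y)\le c(x_1,y)$. Let $\bar y$ attain it. Since $z$ is such a point, $\sigma\le v^*$.

Consider the two options $z$, with score $v^*$, and $\bar y$, with score $\sigma$. Agent $x_3$ is indifferent between them. Give it the second, give $x_2$ the one it prefers, and set $v=v^*$. This point is feasible, so any minimizer satisfies
$$N_2(v^*-v)+N_1(s_3-\sigma)\le2.$$
Since $v\le v^*$ and $s_3-\sigma\ge-2$, it follows that
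$$s_3\le\sigma+2/N_1,\qquad u_2\ge v-c(x_2,z)\ge u_2^*-(2+2N_1)/N_2.$$
If $u_3\ge u_3^*$, then $y_3$ is a candidate in the definition of $\sigma$, so $s_3\ge\sigma+u_3-u_3^*$. In all cases, therefore, $u_3\le u_3^*+2/N_1$. The constraints on $y_2$ now give
$$c(x_1,y_2)-c(x_2,y_2)\ge u_2\ge u_2^*-\epsilon,$$
$$c(x_3,y_2)-c(x_2,y_2)\ge u_2-u_3\ge u_2^*-u_3^*-\epsilon.$$
These are the inequalities (8), so $y_2$ is off the axis by $(\ast)$.

*The same holds for small $\delta>0$, uniformly in $\kappa$.* Let $\mu_\delta$ be the supremum of $|C_{\delta,\kappa}(y)-c(x_1,y)|$ over $\kappa\in[0,1]$ and over a compact set containing $z$ and all feasible $y_j$. Then $\mu_\delta\to0$ as $\delta\to0$.

Take a minimizer for $\delta=0$ and subtract $\mu_\delta$ from $v,u_2,u_3$. If $v$ becomes negative, reset it to $0$. If $u_j$ becomes negative, reset $(u_j,y_j)$ to $(0,x_j)$. The result is feasible for $\mathcal P(\delta,\kappa)$, and the objective rises by at most $N_2\mu_\delta$. Hence, as $\delta\to0$, every limit point of minimizers of the programs $\mathcal P(\delta,\kappa)$ is a minimizer for $\delta=0$. The axis is closed, which proves the assertion.

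Fix such a rational $\delta>0$, and let $G(\kappa)$ be the value of $\mathcal P(\delta,\kappa)$. Everything chosen so far depends only on $h$ and $\gamma$.

**Step 4: $G$ increases at a polynomial rate.** The feasible set shrinks as $\kappa$ grows, so $G$ is nondecreasing. Suppose that $G(\kappa)=G(\kappa')$ with $\kappa<\kappa'$. A minimizer for $\kappa'$ is then a minimizer for $\kappa$. Its point $y_2$ is off the axis, so
$$s_2\le C_{\delta,\kappa'}(y_2)<C_{\delta,\kappa}(y_2).$$
Rotate $y_2$ slightly around $x_2$, away from $x_3$. This keeps $s_2$ fixed and makes the constraint $s_2\le u_3+c(x_3,y_2)$ strict as well. Now move $y_2$ slightly toward $x_2$, keeping $u_2$ fixed. The point stays feasible for $\kappa$ and $s_2$ decreases, a contradiction. So $G$ is strictly increasing.

We use two standard facts (Bochnak et al., 1998, Chapters 2 and 5).

- By the Tarski–Seidenberg theorem, a set defined by a first-order formula in sets semialgebraic over $\mathbb Q$ is itself semialgebraic over $\mathbb Q$.
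- A semialgebraic function of one variable is $C^1$ outside a finite set. If it is positive on some interval $(0,\kappa_0)$, then it is at least $\kappa^N$ near $0$, for some $N$.

Thus $G$ and $G'$ are semialgebraic. The zero set of $G'$ contains no interval, so it is finite, and $G'(\kappa)\ge\kappa^N$ for small $\kappa>0$. Consequently there is $k_0$ such that, for all large $m$,
$$G\big((m-\tfrac34)^{-1/2}\big)-G\big(m^{-1/2}\big)\ge m^{-k_0}.\tag{10}$$
Moreover, $\{(m,b):G(m^{-1/2})\le b\}$ has a fixed quantifier-free description. Bisection therefore approximates $G(m^{-1/2})$ to inverse-polynomial accuracy in polynomial time.

**Step 5: a hard choice of direction.** This step is a variant of the hardness of norm maximization (Bodlaender et al., 1990). It is NP-hard to decide whether a 4-uniform hypergraph has a 2-coloring with no monochromatic edge (E4-set splitting; Håstad, 2001). Take an instance on $m$ vertices, adding isolated vertices so that $m$ is large. Define a set of rational unit vectors in $\mathbb R^m$, and a number, by
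$$A=\{\pm e_i\}_{i\le m}\cup\{\pm\tfrac12\mathbf 1_E:E\text{ an edge}\},\qquad\kappa^*=\min_{\|e\|=1}\max_{a\in A}a^Te.$$
We always have $m^{-1/2}\le\kappa^*\le1$. If $\chi\in\{\pm1\}^m$ is a proper coloring, then $e=\chi/\sqrt m$ shows that $\kappa^*=m^{-1/2}$.

Suppose that there is no proper coloring, and let $e^*$ attain $\kappa^*$. Each squared coordinate of $e^*$ is at most $(\kappa^*)^2$, so each is at least $1-(m-1)(\kappa^*)^2$. On some edge, the four coordinates are all nonnegative or all negative. Hence $(\kappa^*)^2\ge4\big(1-(m-1)(\kappa^*)^2\big)$. In summary,
$$\text{colorable}\ \Rightarrow\ \kappa^*=m^{-1/2},\qquad\text{not colorable}\ \Rightarrow\ \kappa^*\ge(m-\tfrac34)^{-1/2}.\tag{11}$$

**Step 6: the data set.** In $\mathbb R\times\mathbb R^m$, place:

- $N_2$ class 0 points at $(-\alpha,\delta a)$ for each $a\in A$, called *guards*;
- one class 0 point at $(0,0)$, and $N_1$ class 0 points at $(\alpha,0)$;
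- $N_2$ class 1 points at $\tilde z=(\zeta_1,\zeta_2e_1)$.

The smallest cost for a guard to reach $(\tau,w)$ is at most $C_{\delta,\kappa^*}(\tau,\|w\|)$. Equality holds when $w$ is a nonnegative multiple of a unit vector $e^*$ attaining $\kappa^*$. The smallest cost for a guard to reach $\tilde z$ is $C_{\delta,1}(z)$. We claim that
$$n\operatorname{PR}^*_{P_n}=G(\kappa^*).\tag{12}$$

For "$\le$", take a minimizer of $\mathcal P(\delta,\kappa^*)$. Lift each $y_j=(\tau_j,\xi_j)$ to $(\tau_j,\xi_je^*)$, and leave each guard in place with utility $0$. This is feasible for (3), in shifted scores, and has total loss $G(\kappa^*)$.

For "$\ge$", take a classifier $g$, and let $\mu\ge0$ be the largest utility of a guard. Replace $g$ by $(g-\mu)_+$. The class 1 loss rises by at most $N_2\mu$. Every guard now has utility $0$ and stays in place with score $0$, which saves at least $N_2\mu$. By Lemma 1(a), no other class 0 score rises.

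We may thus assume that the guards have utility $0$. Then $g(y)$ is at most the smallest cost for a guard to reach $y$. Take $v=g(\tilde z)$ and the utilities of the agents at $(0,0)$ and $(\alpha,0)$, and project their responses by $(\tau,w)\mapsto(\tau,\|w\|)$. This gives a feasible point of $\mathcal P(\delta,\kappa^*)$ whose objective is the total loss of $g$. This proves (12).

The data set has polynomial size, and $n\ge m$. By (10), (11) and (12), approximating $\operatorname{PR}^*_{P_n}$ within $n^{-k_0-2}$ decides colorability. ∎

### A.2 Proof of Proposition 1

Take $A$ and $\kappa^*$ from Step 5 above, and put $\lambda=1/m$. Place one class 1 point at the origin of $\mathbb R^m$, and $m^5$ class 0 points at $\lambda a$ for each $a\in A$.

Suppose that the hypergraph is colorable. For $0<r<\lambda/(2\kappa^*)$, give the point $re^*$ a score strictly between $r^2/2$ and $(r^2+\lambda^2-2\lambda r\kappa^*)/2$, and give all other points score $0$. Only the class 1 agent moves. So the infimum of the total loss is at most
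$$2-\frac{\lambda^2}{8(\kappa^*)^2}=2-\frac{\lambda^2m}8.$$

Suppose now that it is not colorable. For a given classifier, let $\mu$ be the largest class 0 utility. If $\mu>2m^{-5}$, the total loss exceeds $2$. Otherwise, let the class 1 agent move a distance $r$ and obtain the score $s$. Then
$$r^2/2\le s\le\mu+(r^2+\lambda^2-2\lambda r\kappa^*)/2.$$
This forces $r\le\bar r:=(\lambda^2+2\mu)/(2\lambda\kappa^*)$. The right side is convex in $r$, so $s\le\max(\mu+\lambda^2/2,\ \bar r^2/2)$. By (11), this is at most $\lambda^2(m-\frac12)/8$ for large $m$.

The total losses in the two cases differ by at least $1/(16m^2)$. ∎

### A.3 Proof of Theorem 4

Take $\Pi=I$. Subtracting a constant from $\Phi$ does not affect (6), so assume $\Phi(0)=0$. Define
$$D=\frac{u_f-u_{(1-\eta)f}}\eta,\qquad S_P=\mathbb E_P\big[Y\Phi(f(U))+(1-Y)\Phi(-D(U))\big].$$
By (1), $s_{(1-\eta)f}\le D+\eta M$ and $D\le s_f$. Also $(1-\eta)f\ge f-\eta M$. Hence
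$$\operatorname{PR}_P((1-\eta)f)\le S_P+LM\eta,\qquad S_Q\le\operatorname{PR}_Q(f).\tag{13}$$

It remains to bound $S_P-S_Q$. The four functions
$$u_f+\tfrac12\|\cdot\|^2,\qquad u_{(1-\eta)f}+\tfrac12\|\cdot\|^2,\qquad\|\cdot\|^2,\qquad\|\cdot\|^2-f$$
are convex on $\mathbb R^d$. The first two are suprema of affine functions, and the last is convex because $f$ is regular. All four are bounded by $M+(R+1)^2$ on the ball of radius $R+1$. They are therefore Lipschitz on $B$, with twice that constant.

So $f$ and $-D$ each have the form $\psi_1-\psi_2$, where the $\psi_i$ are convex with sup norm and Lipschitz constant $O(1/\eta)$ on $B$.

Composition with $\Phi$ preserves this form (compare Hartman, 1959). Indeed, $\Phi$ is a supremum of affine maps $v\mapsto av+b$ with $|a|\le L$, so
$$\Phi(\psi_1-\psi_2)+L(\psi_1+\psi_2)=\sup_{(a,b)}\big\{(L+a)\psi_1+(L-a)\psi_2+b\big\}$$
is convex. Thus $\Phi(f)$ and $\Phi(-D)$ are each a difference of two elements of $(C/\eta)\,\mathcal C$, for some $C=C(R,M,L)$. This gives $|S_P-S_Q|\le2C\Delta(P,Q)/\eta$, and (6) follows from (13).

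For the last claim, take the infimum over regular $f$, and then exchange $P$ and $Q$. ∎

### A.4 Proofs of Theorem 5(a) and Corollary 2

By Bronshtein (1976), the logarithm of the sup-norm $\epsilon$-covering number of $\mathcal C$ is $O_{d,R}(\epsilon^{-d/2})$. As in the analysis of empirical transport costs by Chizat et al. (2020), symmetrization and Dudley's entropy bound give, for every $P$,
$$\mathbb E\,\Delta(P,P_n)\le C\inf_{0<a\le1}\Big\{a+n^{-1/2}\int_a^1\epsilon^{-d/4}\,d\epsilon\Big\}\le C'\eta_n^2.\tag{14}$$
Write $\Delta=\Delta(P,P_n)$. The classifier $\hat f$ is regular, so the two claims of Theorem 4 give
$$\begin{aligned}\operatorname{PR}_P((1-\eta_n)\hat f)&\le\operatorname{PR}^*_{P_n}+\frac1n+C\Big(\eta_n+\frac\Delta{\eta_n}\Big)\\&\le\operatorname{PR}^*_P+\frac1n+2C\Big(\eta_n+\frac\Delta{\eta_n}\Big).\end{aligned}$$
Taking expectations proves (a). Rounding the data to precision $1/n$ changes $\Delta$ by $O(1/n)$, so it does not affect the rate. ∎

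For Corollary 2, note that deploying $e_j$ shifts the class 0 mean by $\Pi e_j$. Symmetrize the matrix of empirical mean shifts to obtain $\hat\Pi$. Then $\mathbb E\|\hat\Pi-\Pi\|^2=O(1/n)$. Run the learner with the corresponding cost $\hat c$, and output $0$ if $\hat\Pi$ is not positive definite.

Outside an event of probability $O(1/n)$, we have $|\hat c-c|\le\beta c$ with $\beta\le1/2$ and $\beta=O(\|\hat\Pi-\Pi\|)$. On the exceptional event, the excess risk is at most $2LM$.

A best response to a classifier in $\mathcal F_M$ costs at most $2M$. So changing the cost changes each utility by at most $4M\beta$, and changes $D$ by at most $8M\beta/\eta$. Moreover, in the coordinates where $\Pi=I$, the function $\|\cdot\|^2-f$ is convex whenever $f$ is regular for either cost.

The proof in A.3 therefore gives (6) with either cost on either side, and with $\Delta+\beta$ in place of $\Delta$. Since $n^{-1/2}=O(\eta_n^2)$, the argument for (a) yields the same rate. ∎

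### A.5 Proof of Theorem 5(b)

We use a random finite support, a device also used in lower bounds for Wasserstein estimation (Niles-Weed and Rigollet, 2022). Knowing $N$ random atoms lowers the optimal risk by order $N^{-1/d}$. Theorem 4 will show that seeing a small fraction of them is worth much less.

Take $\Pi=I$ and $R=3$. By Remark 1, we may assume that the learner outputs a clipped classifier. All constants depend only on $d$.

**Step 1: a reference law.** Let $w$ be uniform on the unit ball of $\mathbb R^{d-1}$. Independently, let $T\in[0,1]$ satisfy $\mathbb P(T\le t)=e^{t-1}$, so that $T$ has an atom at $0$ and $\mathbb ET=e^{-1}$. Define $\bar P$ by
$$\rho=\tfrac12,\qquad U_0=(T,w),\qquad U_1=(2,w).$$

Fix a classifier $g$ and a value of $w$, and put $u(t)=u_g(t,w)$. This function is Lipschitz on $[0,1]$. By (2), wherever $u'(t)$ exists, it equals the first coordinate of the agent's displacement. Hence $s_g(t,w)\ge u(t)+\frac12u'(t)^2$ for almost every $t$. We also have
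$$s_g(0,w)\ge u(0),\qquad g(2,w)\le u(1)+\tfrac12,\qquad u(1)-\mathbb E\,u(T)=\int_0^1u'(t)e^{t-1}dt.$$
Therefore
$$\mathbb E\,s_g(T,w)+2-g(2,w)\ge\frac32+\int_0^1\Big(\tfrac12u'(t)^2-u'(t)\Big)e^{t-1}dt\ge1+\frac1{2e}.$$
Thus $\operatorname{PR}^*_{\bar P}\ge V:=\frac12+\frac1{4e}$.

**Step 2: the value of knowing the atoms.** Let $Q$ be the empirical law of $N$ independent draws from $\bar P$, with class 0 atoms $x_i=(t_i,w_i)$. In program (5), with shifted scores, take
$$v_k=\tfrac32,\qquad u_i=t_i,\qquad\theta_i=e_1\mathbf 1_{t_i>0}.$$
This point is feasible. The constraints between class 0 atoms are immediate, and those involving $v_k$ follow from $t+\frac12(2-t)^2\ge\frac32$. Its expected objective is
$$\tfrac14+\tfrac12\big(\mathbb ET+\tfrac12\mathbb P(T>0)\big)=V.$$

Let $\ell=aN^{-1/d}$ with $a<1/4$. Call $x_i$ *isolated* if $t_i\ge1/2$ and no other class 0 atom lies within distance $2\ell$. The law of $U_0$ has a bounded density on $\{t>0\}$. So for a small constant $a$, a union bound shows that each draw is isolated with probability at least a positive constant.

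For every isolated atom, replace $\theta_i$ by $(1-\ell)e_1$. Feasibility is preserved, because $\ell\|x_j-x_i\|\le\frac12\|x_j-x_i\|^2$ for $j\ne i$. The loss of that atom falls by at least $\ell/2$. Hence
$$\mathbb E\operatorname{PR}^*_Q\le V-c_1N^{-1/d}.\tag{15}$$

**Step 3: what the learner can know.** Let $N=Kn$ for an integer $K\ge2$. Give the learner $n$ samples from $Q$, generated by drawing $n$ uniform indices. Let $I$ be the set of indices drawn, and let $P_I$ be the empirical law of the corresponding atoms.

Condition on the indices, on these atoms and on the learner's randomness. The remaining atoms are still independent with law $\bar P$. The risk of a fixed classifier is linear in the law, so the conditional expectation of $\operatorname{PR}_Q(\tilde f)$ is
$$\operatorname{PR}_{\tilde P}(\tilde f)\ge\operatorname{PR}^*_{\tilde P},\qquad\text{where }\tilde P=\bar P+\frac{|I|}N(P_I-\bar P).$$
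Since $d\ge5$ and $|I|\le n$, the bound (14) gives
$$\mathbb E\,\Delta(\tilde P,\bar P)\le\frac CN\,\mathbb E|I|^{1-2/d}\le\frac CK\,n^{-2/d}.$$
Theorem 4 with $\eta=K^{-1/2}n^{-1/d}$, together with Step 1, now yields
$$\mathbb E\operatorname{PR}_Q(\tilde f)\ge V-C_1K^{-1/2}n^{-1/d}.$$
Subtracting (15),
$$\mathbb E\big[\operatorname{PR}_Q(\tilde f)-\operatorname{PR}^*_Q\big]\ge\big(c_1K^{-1/d}-C_1K^{-1/2}\big)\,n^{-1/d}.$$
Because $d>2$, the coefficient is positive for a large constant $K$. Some realization of $Q$ therefore gives expected excess risk at least $c_d\,n^{-1/d}$. ∎
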